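# Hard Stability from Soft Stability by Withholding Logarithmically Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation is soft-stable if revealing random extra features rarely changes the prediction. It is hard-stable if no small set of extra features changes it. We ask how many features must be withheld to turn the first guarantee into the second.

If only one explanation is known to be soft-stable, hard stability at radius $r$ can cost $r$ features. We show that if all explanations are soft-stable at a constant perturbation rate, the worst-case cost is $\Theta(\log r)$, whatever the input dimension.

The bound comes from a structure theorem. A classifier on $n$ features with monotone block sensitivity $b$ is a list of rules, each testing whether $O(b^5\log n)$ features are all absent. In particular, monotone certificate complexity is at most $O(b^5\log n)$. The previous bound depended on the number of monotone basis coefficients, and can be linear in $n$ already for $b=2$. We also prove a lower bound of $\Omega(b^2\log n)$.

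## 1. Introduction

Feature attributions explain a prediction by selecting part of the input (Ribeiro et al., 2016; Lundberg and Lee, 2017). Such a selection is hard to trust if a few more patches or tokens overturn the prediction. Xue et al. (2023) rule this out with *hard stability*, which they certify by heavily smoothing the classifier. Jin et al. (2025) propose *soft stability*, which asks only that most additions be harmless. It can be estimated by sampling, and in their experiments it holds at far larger radii.

Soft stability says that harmful additions are rare, but it does not say where they are. If all of them involved a few particular features, we could withhold those features and obtain a worst-case guarantee for the unmodified classifier. We therefore ask:

> How many features must be withheld to make a soft-stable explanation hard-stable at radius $r$?

The obvious strategy withholds entire harmful sets, and so pays up to $r$ features for each. We show that exponentially fewer suffice when soft stability holds at every mask. Our contributions are as follows.

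**Soft-Stable Classifiers Are Rule Lists** Suppose that every mask tolerates every random addition that reveals each feature with probability at most $\rho$. Then the classifier is an ordered list of rules of the form "if these features are all absent, predict $c$", with $O(\rho^{-5}\log n)$ features per rule. Conversely, every narrow list of this form is soft-stable (Sections 3 and 4.2).

**The Hard Radius Grows Exponentially** For such a classifier, withholding $O(\rho^{-6}\log r)$ features makes any given explanation hard-stable at radius $r$. If only independent additions are tolerated, then $2^{O(1/\rho)}\log r$ features suffice. Neither bound depends on $n$ or on the number of classes (Section 4.3).

**The Logarithm Is Necessary** Some classifiers require $\Omega(\rho^{-2}\log r)$ withheld features. Under two natural weakenings of the hypothesis, the cost becomes linear in $r$ (Section 5).

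## 2. Background and Overview

We first fix notation and define the cost of withholding. We then relate soft stability to two combinatorial parameters. Logarithms are in base 2.

### 2.1. Explanations and Withheld Features

Fix a classifier $f:\mathbb R^n\to\mathbb R^m$ and an input $x$. We identify a mask $\alpha\in\{0,1\}^n$ with the set of features it reveals, and write

$$F(\alpha)=\arg\max_k f(x\odot\alpha)_k,$$

with ties broken in a fixed way. Our results hold for any map $F$ from subsets of $[n]$ to labels.

A set $B$ disjoint from $\alpha$ *flips* $\alpha$ if $F(\alpha\cup B)\ne F(\alpha)$. Thus $\alpha$ is hard-stable at radius $r$ exactly when no set of size at most $r$ flips it.

**Definition 2.1 (Withholding Cost).** Let $w_r(F,\alpha)$ be the least size of a set $J\subseteq[n]\setminus\alpha$ that meets every set of size at most $r$ that flips $\alpha$. Let $w_r(F)=\max_\alpha w_r(F,\alpha)$.

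Once $J$ is withheld, $\alpha$ is hard-stable at radius $r$ against all remaining features. The case $r=n$ covers every radius.

### 2.2. Soft Stability and Sensitivity

Jin et al. (2025) draw the added set uniformly among the sets of at most $r$ hidden features. This reveals each feature with probability at most $r/(n-|\alpha|)$. We use this probability as the parameter, so that masks of different sizes can be compared.

**Definition 2.2 (Soft-Stable Classifier).** A *$\rho$-perturbation* is a random set $S\subseteq[n]$ with $\Pr[i\in S]\le\rho$ for all $i$. We call $F$ *$\rho$-soft-stable* if

$$\Pr[F(\beta\cup S)=F(\beta)]\ge 9/10$$

for every mask $\beta$ and every $\rho$-perturbation $S$. We call $F$ *independently $\rho$-soft-stable* if this holds for every $\beta$ when $S\sim\mathrm{Bern}(\rho)^n$.

The first notion allows correlated additions, such as whole segments or phrases. The second is the Bernoulli analogue of uniform sampling.

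**Definition 2.3 (Monotone Sensitivities).** Let $s=s(F)$ be the largest number of single features that flip one mask. Let $b=b(F)$ be the largest number of pairwise disjoint sets that flip one mask.

In complexity theory, $s$, $b$ and $w_n$ are called monotone sensitivity, monotone block sensitivity and monotone certificate complexity (Knop et al., 2021; Byramji et al., 2024). The word "monotone" refers to the perturbations, and $F$ itself is arbitrary. The parameter $s$ also describes the radius-one stability rate $\tau_1$ of Jin et al. (2025): it is the least integer with $\tau_1(\beta)\ge 1-s/(n-|\beta|+1)$ for all $\beta$.

**Lemma 2.4 (Stability Bounds Sensitivity).** *If $F$ is $\rho$-soft-stable, then $s\le b\le 1/(10\rho)$. If $F$ is independently $\rho$-soft-stable, then $s\le 1/(7\rho)$.*

*Proof.* Suppose that $b\ge1$ disjoint sets flip $\beta$. Let $S$ equal each of them with probability $\min(\rho,1/b)$, and be empty otherwise. The prediction changes with probability $\min(b\rho,1)$, which proves the first claim.

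For the second, let $Z$ be the set of features that flip $\beta$. Put $N=|S\cap Z|$ and $\mu=\rho|Z|$, and let $E$ be the event that $F(\beta\cup S)\neq F(\beta)$. For $i\in Z$, stability at $\beta\cup\{i\}$ gives $\Pr[E\mid i\in S]\ge 0.9$. By Cauchy–Schwarz,

$$0.9\,\mu\le\mathbb E[N\mathbf 1_E]\le\sqrt{0.1\,(\mu+\mu^2)},$$

so $\mu\le 1/7$. □

## 3. Certifying Hard Stability by Withholding

We explain why the known arguments fall short, and then introduce the certificates we use.

### 3.1. Challenges in Finding Features to Withhold

**Flipping Sets Can Be Large** Withholding a maximal disjoint family of small flipping sets shows that $w_r\le br$. When features can be both added and removed, Nisan (1991) eliminates the factor $r$ by observing that a minimal flipping set is no larger than the sensitivity. That observation fails for additions alone. The conjunction of all $n$ features has $s=b=1$, yet the only set that flips the empty mask is $[n]$.

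**Flipping Sets Can Be Numerous** For binary $F$, Knop et al. (2021) prove that $w_n=O(b^2\log N)$, where $N\geq 2$ bounds the number of nonzero coefficients of $F$ in the monotone basis. However, stability does not make $N$ small. The classifier $(\alpha_1\vee\alpha_2)\wedge\dots\wedge(\alpha_{n-1}\vee\alpha_n)$ has $b=2$ and $3^{n/2}$ nonzero coefficients.

### 3.2. Rule Lists as Certificates

**Definition 3.1 (Absence List).** An *absence list* is a sequence of rules $(J_1,c_1),\dots,(J_\ell,c_\ell)$, where each $J_j\subseteq[n]$, each $c_j$ is a label, and $J_\ell=\emptyset$. On a mask $\beta$, it outputs $c_j$ for the first $j$ with $J_j\cap\beta=\emptyset$. Its *width* is $\max_j|J_j|$. Let $L(F)$ be the least width of an absence list that computes $F$.

These are the decision lists of Rivest (1987) with only negative literals. A single list certifies all explanations.

**Proposition 3.2 (Lists Are Stable).** *We have $s\le b\le w_n(F)\le L(F)$. Moreover, $F$ is $\rho$-soft-stable whenever $\rho\, w_n(F)\le 1/10$.*

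*Proof.* Suppose that rule $j$ decides $\alpha$. After adding features outside $J_j$, rule $j$ still applies and no earlier rule does. Hence $w_n\le L$. Disjoint flipping sets need distinct withheld features, so $b\le w_n$. Finally, a $\rho$-perturbation meets a withheld set $J$ with probability at most $\rho|J|$. □

## 4. Soft Stability Implies Hard Stability

### 4.1. Summary of Main Findings

Our main theorem reverses Proposition 3.2.

> (**Finding 1**) Up to a polynomial and one factor of $\log n$, three properties coincide: soft stability, hard stability outside a few features, and having a narrow absence list.

At a fixed radius, only a bounded number of features can matter. This removes the dimension from the bound.

> (**Finding 2**) For a soft-stable classifier, the guaranteed hard radius grows exponentially with the number of withheld features.

Exchanging revealed and hidden features gives a statement about smoothing.

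> (**Finding 3**) If mild smoothing preserves the prediction at every mask with high confidence, then some explanation of logarithmic size is hard-stable at every radius.

### 4.2. Soft-Stable Classifiers Are Rule Lists

**Theorem 4.1 (Structure Theorem).** *For every $F$, with any number of labels,*

$$w_n(F)\le L(F)\le 72\,s^2b^3\log(n+1).$$

*In particular, a $\rho$-soft-stable classifier has an absence list of width $O(\rho^{-5}\log n)$.*

The proof, in Appendix A, builds each rule by withholding features in rounds. For each label, we track the largest number of disjoint flipping sets still available at a mask with that label. If a round fails to lower this number, then the label has a small *witness*, which produces that label however the features withheld in the round are set.

Witnesses for different labels cannot both survive each other, because the classifier must return one label when they are combined. A halving argument then eliminates the witnesses of all labels but one in $O(sb\log n)$ steps. After $2b+1$ rounds, only one label remains.

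The theorem also has a consequence for the monotone basis $\mathbf 1_T(\beta)=\prod_{i\in T}\beta_i$ used by Jin et al. (2025). The conjunction shows that a stable $F$ can have degree $n$ in this basis. Nevertheless, its predictions can always be produced by scores of low degree.

**Corollary 4.2 (Low-Order Scores).** *There are functions $h_c$ of degree at most $72\,s^2b^3\log(n+1)$ such that $F(\beta)$ is the unique maximizer of $h_c(\beta)$ over $c$, for every $\beta$.*

*Proof.* Take $h_c(\beta)=\sum_{j:\,c_j=c}2^{-j}\prod_{i\in J_j}(1-\beta_i)$. The first applicable rule outweighs all later rules together. □

### 4.3. Removing the Dependence on Dimension

In Appendix B, we show that at most $es(r+1)^{2s}$ features belong to minimal flipping sets of size at most $r$ for a given explanation. Applying Theorem 4.1 to these features alone gives the following bound.

**Theorem 4.3 (Logarithmic Cost).** *For every $F$ and every $r\ge1$,*

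$$w_r(F)\le 288\,s^3b^3\log(r+1)\qquad\text{and}\qquad b\le s\,(27/4)^s.$$

*Consequently, $w_r(F)=O(\rho^{-6}\log (r+1))$ if $F$ is $\rho$-soft-stable, and $w_r(F)\le 2^{O(1/\rho)}\log(r+1)$ if $F$ is independently $\rho$-soft-stable.*

Multiplicative smoothing keeps each feature independently with probability $\lambda$. The certificate of Xue et al. (2023) is nontrivial only for $\lambda\le1/2$. The next result applies to any fixed $\lambda<1$, and its conclusion concerns the original classifier.

**Corollary 4.4 (Harmless Smoothing Gives Stable Explanations).** *Suppose that $\Pr_{z\sim\mathrm{Bern}(\lambda)^n}[F(\beta\odot z)=F(\beta)]\ge 9/10$ for every mask $\beta$. Then some explanation $\alpha$ with*

$$|\alpha|\le 2^{O(1/(1-\lambda))}\log(n+1)$$

*recovers the prediction on the full input and is hard-stable at every radius.*

*Proof.* The map $F'(\beta)=F([n]\setminus\beta)$ is independently $(1-\lambda)$-soft-stable. Let $\alpha$ be a set attaining $w_n(F',\emptyset)$, whose size is bounded by Theorem 4.3. If $\beta\supseteq\alpha$, then $[n]\setminus\beta$ avoids $\alpha$, so $F(\beta)=F'([n]\setminus\beta)=F'(\emptyset)=F([n])$. □

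## 5. Lower Bounds

We test each part of the theory against a counterexample.

**Result 1: The Logarithm Cannot Be Removed** The following theorem is proved in Appendix C.

**Theorem 5.1 (Lower Bound).** *There are constants $c>0$ and $r_0$ such that, for all integers $q\ge1$ and $n\ge r\ge\max(r_0,q^6)$, some binary classifier $F$ on $n$ features is $1/(30q)$-soft-stable and satisfies*

$$b(F)\le 3q,\qquad w_r(F,\emptyset)\ge c\,q^2\log r.$$

Hence, for every fixed $\rho\le1/30$, the worst-case withholding cost is $\Theta(\log r)$ under either notion in Definition 2.2. Taking $r=n$ shows that the factor $\log n$ is needed in Theorem 4.1. It is also needed in Corollary 4.4 for $\lambda\ge 29/30$, by exchanging revealed and hidden features.

**Result 2: One Stable Explanation Is Not Enough** Let $|A|=2r$, and let $F(\beta)=1$ exactly when $|\beta\cap A|\ge r$. By Markov's inequality, a $\rho$-perturbation flips the empty mask with probability at most $2\rho$. It flips any mask of size at most $r/2$ with probability at most $4\rho$. Yet $w_r(F,\emptyset)=r+1$. The saving in Theorem 4.3 therefore depends on stability at masks far from the explanation.

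**Result 3: Stable Scores Are Not Enough** One might treat two masks as agreeing when their scores differ by at most $1/2$. Let $|A|=r$ and $h(\beta)=|\beta\cap A|/r$. At every mask, a $\rho$-perturbation moves $h$ by more than $1/2$ with probability at most $2\rho$. Yet protecting the empty mask at radius $r$ requires withholding at least $r/2$ features. Our results need the predicted label itself to be stable.

## 6. Related Work

**Certifying Feature Attributions** Hard and soft stability are due to Xue et al. (2023) and Jin et al. (2025), respectively. An explanation that is hard-stable at every radius is a masked form of an abductive explanation (Ignatiev et al., 2019). Ren et al. (2024) derive sparse interactions from robustness to occlusion, assuming that high-order interactions vanish. In Corollary 4.2, low order is a conclusion, for a different score function with the same predictions.

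**Sensitivity and Certificates** For two-sided perturbations, certificate complexity is at most sensitivity times block sensitivity (Nisan, 1991), and a quadratic gap from block sensitivity is possible (Gilmer et al., 2016). Block sensitivity was long known to be at most exponential in sensitivity (Simon, 1983; Kenyon and Kutin, 2004), and Huang (2019) proved a polynomial bound. Theorem 5.1 shows that the one-sided form of Nisan's inequality fails by a logarithmic factor.

**Monotone Complexity Measures** The closest result to ours is the bound of Knop et al. (2021) stated in Section 3.1. Byramji et al. (2024) show that $s=b=w_n$ for monotone or symmetric functions. We know of no earlier bound on $w_n$ or $L$ that is polynomial in $b$ and $\log n$ for general functions. For functions with few monotone coefficients, the bound of Knop et al. can be smaller than ours.

**Proof Techniques** Charging rounds to block sensitivity goes back to Beals et al. (2001), and building a list by peeling off rules goes back to Rivest (1987). Our elimination step adapts the halving argument for dominating sets in tournaments (see Megiddo and Vishkin, 1988). Our lower bound extends the random tournament construction of Erdős (1963). Lemma B.1 is a one-sided form of a lemma of Simon (1983), and Gopalan et al. (2016) use related one-directional walks.

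## 7. Discussion

**Scope of the Hypothesis** The proof of Theorem 4.1 works on any family of masks closed under adding features, such as all masks revealing at least a quarter of the input. Stability is then needed only on that family. Even so, sampling cannot verify a statement about every mask, and our constants are too large for typical patch counts. The results describe what soft stability implies and are not a practical certifier.

**Remaining Gaps** The dependence on $r$ and $n$ is optimal, but we have not matched the dependence on $b$. For $n$ at least a fixed polynomial in $b$, the worst-case width lies between $\Omega(b^2\log n)$ and $O(b^5\log n)$. For independent perturbations, our bound is exponential in $1/\rho$. It would become polynomial if $b\le\mathrm{poly}(s)$. We could not prove or refute this inequality, which would imply the sensitivity theorem of Huang (2019).

## 8. Conclusion

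When every mask is soft-stable, the harmful additions to an explanation all pass through a few features. For a fixed perturbation rate, $\Theta(\log r)$ withheld features are sufficient, and sometimes necessary, for hard stability at radius $r$. The reason is that such a classifier is an ordered list of short rules about absent features.

## Impact Statement

This work is theoretical. Its hypotheses should not be assumed to hold for a deployed model on the basis of sampled stability rates.

## References

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

F. Byramji, V. Jha, C. Kayal, and R. Mittal. Relations between monotone complexity measures based on decision tree complexity. arXiv:2406.07859, 2024.

P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47, 1963.

J. Gilmer, M. Saks, and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica*, 36(3), 2016.

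P. Gopalan, N. Nisan, R. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In *ITCS*, 2016.

H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190(3), 2019.

A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *AAAI*, 2019.

H. Jin, A. Xue, W. You, S. Goel, and E. Wong. Probabilistic stability guarantees for feature attributions. arXiv:2504.13787, 2025.

C. Kenyon and S. Kutin. Sensitivity, block sensitivity, and ℓ-block sensitivity of Boolean functions. *Information and Computation*, 189(1), 2004.

A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *STOC*, 2021.

S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

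N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. *Theoretical Computer Science*, 61, 1988.

N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6), 1991.

Q. Ren, J. Gao, W. Shen, and Q. Zhang. Where we have arrived in proving the emergence of sparse interaction primitives in DNNs. In *ICLR*, 2024.

M. T. Ribeiro, S. Singh, and C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. In *KDD*, 2016.

R. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

H.-U. Simon. A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *FCT*, 1983.

A. Xue, R. Alur, and E. Wong. Stability guarantees for feature attributions with multiplicative smoothing. In *NeurIPS*, 2023.

## A. Proof of the Structure Theorem

If $s=0$, then $F$ is constant and both upper-bound theorems are trivial. We assume $s\ge1$ in Appendices A and B.

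It is convenient to describe a mask by its *hidden* features. Put $g(X)=F([n]\setminus X)$. A *block at $X$* is a set $B\subseteq X$ with $g(X\setminus B)\ne g(X)$. Every $X$ has at most $s$ blocks of size one, and at most $b$ pairwise disjoint blocks. A rule $(J,c)$ applies to $X$ exactly when $J\subseteq X$. We set $y=s(b+1)$.

### A.1. Small Witnesses

Blocks can be large, but they become small after we reveal more features.

**Lemma A.1 (Shrinking).** *Let $K\subseteq X$, and let $B_1,\dots,B_m\subseteq X\setminus K$ be disjoint blocks at $X$, where $m\ge0$. Then there is $Y\subseteq X\setminus K$ with $|Y|\le s(m+1)$ such that $g(K\cup Y)=g(X)$ and each $B_j\cap Y$ is a block at $K\cup Y$.*

*Proof.* Put $B_0=\emptyset$. Choose an inclusion-minimal $Y\subseteq X\setminus K$ such that

$$g\big((K\cup Y)\setminus B_j\big)=g(X\setminus B_j)\qquad\text{for } j=0,\dots,m.$$

Such a set exists because $X\setminus K$ qualifies. These equalities give $g(K\cup Y)=g(X)$ and make each $B_j\cap Y$ a block. By minimality, removing any $i\in Y$ breaks one of them. So $\{i\}$ is a block at one of the $m+1$ sets $(K\cup Y)\setminus B_j$. Each of these sets has at most $s$ blocks of size one. □

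Fix a nonempty family $\mathcal D\subseteq 2^{[n]}$ that is closed under taking subsets. It will consist of the sets not yet decided by an earlier rule.

For $J\in\mathcal D$, call a label $c$ *alive at $J$* if some $X\in\mathcal D$ has $X\supseteq J$ and $g(X)=c$. In that case, let $m_c(J)$ be the largest number of disjoint blocks inside $X\setminus J$, maximized over all such $X$. If $J\subseteq K$ and $c$ is alive at $K$, then $c$ is alive at $J$, and

$$0\le m_c(K)\le m_c(J)\le b.$$

**Definition A.2 (Witness).** Let $J\subseteq K\in\mathcal D$. A set $Y$ is a *witness for $(J,K)$ with label $c$* if $|Y|\le y$, $K\cup Y\in\mathcal D$, and

$$g(H\cup Y)=c\qquad\text{for all } J\subseteq H\subseteq K.$$

The label of a witness is $g(J\cup Y)$, so it does not depend on $K$. Enlarging $K$ can only remove witnesses.

**Lemma A.3 (Saturation).** *Let $J\subseteq K\in\mathcal D$. If $c$ is alive at $K$ and $m_c(K)=m_c(J)$, then $(J,K)$ has a witness with label $c$.*

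*Proof.* Put $m=m_c(K)$, and apply Lemma A.1 to a set $X$ attaining it. We obtain $Y$ disjoint from $K$ such that $|Y|\le y$, $K\cup Y\in\mathcal D$ and $g(K\cup Y)=c$. Moreover, $Y$ contains $m$ disjoint blocks at $K\cup Y$.

Suppose that $g(H\cup Y)\ne c$ for some $J\subseteq H\subseteq K$. Then $K\setminus H$ is a further block at $K\cup Y$, and it is disjoint from both $Y$ and $J$. This gives $m_c(J)\ge m+1$, a contradiction. □

### A.2. Eliminating Witnesses

**Lemma A.4 (Elimination).** *For every $J\in\mathcal D$ there is $K\in\mathcal D$ with $K\supseteq J$ and $|K\setminus J|\le 6y^2\log(n+1)$ such that no two witnesses for $(J,K)$ have different labels.*

*Proof.* Start with $K=J$. Let $P(K)$ be the set of ordered pairs of witnesses for $(J,K)$ that have different labels. There are at most $(n+1)^y$ sets of size at most $y$, so $|P(J)|\le(n+1)^{2y}$.

Suppose that $P(K)$ is nonempty. For witnesses $Y$ and $Z$, say that $Z$ *eliminates* $Y$ if $Y$ is not a witness for $(J,K\cup Z)$. If their labels differ, then at least one eliminates the other. Otherwise, $g(K\cup Y\cup Z)$ would equal both labels.

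Let $\mu$ be the law of the first entry of a uniform pair in $P(K)$. The second entry has the same law, and the two entries never share a label. Hence every label has $\mu$-probability at most $1/2$. Independent samples $Y,Z\sim\mu$ therefore have different labels with probability at least $1/2$. By symmetry,

$$\Pr[Z\text{ eliminates }Y]\ge 1/4.$$

Fix a witness $Z$ that eliminates a set of $\mu$-probability at least $1/4$. Then $K\cup Z\in\mathcal D$ and $|P(K\cup Z)|\le\frac34|P(K)|$. Replace $K$ by $K\cup Z$ and repeat.

The set $P(K)$ becomes empty after at most

$$\frac{2y\log(n+1)}{\log(4/3)}+1\le 6y\log(n+1)$$

steps, and each step adds at most $y$ features. □

### A.3. Building the List

**Lemma A.5 (One Rule).** *Some $J\in\mathcal D$ with $|J|\le 72\,s^2b^3\log(n+1)$ makes $g$ constant on $\{X\in\mathcal D: X\supseteq J\}$.*

*Proof.* Let $K_0=\emptyset$, and obtain $K_{t+1}$ by applying Lemma A.4 to $K_t$. Put $J=K_{2b+1}$. Then

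$$|J|\le 6(2b+1)s^2(b+1)^2\log(n+1)\le 72\,s^2b^3\log(n+1).$$

Suppose that two labels $c\ne c'$ are alive at $J$. Then they are alive at every $K_t$. By Lemma A.4, at least one of them has no witness for $(K_t,K_{t+1})$. By Lemma A.3, the sum $m_c+m_{c'}$ therefore falls by at least one in each of the $2b+1$ rounds. This is impossible, because the sum starts at most $2b$ and stays nonnegative. □

*Proof of Theorem 4.1.* Let $\mathcal D_1=2^{[n]}$. While $\mathcal D_j$ is nonempty, apply Lemma A.5 to it to obtain $J_j$. Append the rule $(J_j,g(J_j))$, and set

$$\mathcal D_{j+1}=\{X\in\mathcal D_j: X\not\supseteq J_j\}.$$

This family is closed under taking subsets, and it is smaller than $\mathcal D_j$ because it omits $J_j$. So the process ends. Its last step removes the empty set, so its last rule has $J_j=\emptyset$.

If rule $j$ is the first that applies to $X$, then $X\in\mathcal D_j$ and $X\supseteq J_j$. Hence $g(X)=g(J_j)$, and the list computes $F$. The remaining claims follow from Proposition 3.2 and Lemma 2.4. □

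## B. Analysis at a Fixed Radius

### B.1. Few Features Matter Near an Explanation

**Lemma B.1 (Families with Few Exits).** *Let $\mathcal A\subseteq 2^W$ contain $\emptyset$. Suppose that each $A\in\mathcal A$ has at most $d$ elements $j\in W\setminus A$ with $A\cup\{j\}\notin\mathcal A$. Then $\Pr[R\in\mathcal A]\ge(1-p)^d$ for $R\sim\mathrm{Bern}(p)^W$.*

*Proof.* We use induction on $|W|$. If $|W|\le d$, then $\Pr[R=\emptyset]\ge(1-p)^d$. Otherwise, some $j$ has $\{j\}\in\mathcal A$. The two families

$$\{A\subseteq W\setminus\{j\}:A\in\mathcal A\},\qquad \{A\subseteq W\setminus\{j\}:A\cup\{j\}\in\mathcal A\}$$

both satisfy the hypothesis. Conditioning on whether $j\in R$ completes the proof. □

Fix a mask $\alpha$. For $i\notin\alpha$, let $d_i$ be the least size of a set $T$ such that $i$ flips $\alpha\cup T$. Put $d_i=\infty$ if there is no such set.

**Lemma B.2 (Relevant Features).** *For every $p\in(0,1)$,*

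$$\sum_{i\notin\alpha}p^{d_i}\le s\,(1-p)^{-2s}.$$

*Proof.* Let $R$ contain each feature outside $\alpha$ independently with probability $p$. Fix $i$ with $d_i<\infty$ and a set $T$ attaining $d_i$. Put $W=[n]\setminus(\alpha\cup T\cup\{i\})$ and

$$\mathcal A=\{A\subseteq W: i\text{ flips }\alpha\cup T\cup A\}.$$

This family contains $\emptyset$. Let $A\in\mathcal A$ and $\beta=\alpha\cup T\cup A$. If $A\cup\{j\}\notin\mathcal A$, then $j$ flips $\beta$ or flips $\beta\cup\{i\}$. Since $i$ itself flips $\beta$, there are at most $2s-1$ such $j$.

The event that $T\subseteq R$ and $i\notin R$ has probability $p^{d_i}(1-p)$, and it is independent of $R\cap W$. Lemma B.1 gives

$$\Pr[i\text{ flips }\alpha\cup R]\ge p^{d_i}(1-p)^{2s}.$$

These probabilities sum to at most $s$. □

### B.2. Proof of Theorem 4.3

Fix $\alpha$, and let $U=\{i: d_i\le r-1\}$. Lemma B.2 with $p=r/(r+1)$ gives $|U|\le es(r+1)^{2s}$. Therefore

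$$\log(|U|+1)\le\log(4s)+2s\log(r+1)\le 4s\log(r+1).$$

Every set of size at most $r$ that flips $\alpha$ contains a minimal such set $B$. Each $i\in B$ flips $\alpha\cup(B\setminus\{i\})$, so $B\subseteq U$.

The map $T\mapsto F(\alpha\cup T)$ on subsets of $U$ has sensitivities at most $s$ and $b$. By Theorem 4.1, some set of at most $72\,s^2b^3\log(|U|+1)$ features meets every subset of $U$ that flips $\alpha$. This proves the first inequality.

For the second, apply Lemma A.1 with $K=\emptyset$ to a set with $b$ disjoint blocks. We obtain a mask $\alpha$ flipped by disjoint sets $B_1,\dots,B_b$ of total size at most $s(b+1)$. Since $s\le b$, their average size is at most $s+1$.

Revealing $B_j$ one feature at a time changes the prediction at some step. So $B_j$ contains a feature $i$ with $d_i\le|B_j|-1$. By convexity and Lemma B.2,

$$b\,p^{s}\le\sum_{j=1}^b p^{|B_j|-1}\le s(1-p)^{-2s}.$$

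Taking $p=1/3$ gives $b\le s(27/4)^s$. The statements about $\rho$ follow from Lemma 2.4. □

## C. Proof of the Lower Bound

We again describe masks by their hidden features. Let $a$ be the largest power of $4$ with $qa\le r$. Since $q\le r^{1/6}$, we have $a>r^{5/6}/4$. If $r_0$ is large enough, then $a$ is as large as needed below, and $q\le a^{1/4}$. Put

$$V=[q]\times[a],\qquad N=a^{q/2},\qquad t=\lfloor q\log a/32\rfloor.$$

We identify $V$ with a subset of $[n]$, and the classifier ignores all other features.

We will choose sets $E_1,\dots,E_N\subseteq V$ of size $q$ and a tournament on $[N]$. Call an index $e$ *present* in $X\subseteq V$ if $E_e\subseteq X$. Call it a *winner* of $X$ if it is present and beats every other present index. Define $g(X)=1$ if $X$ has a winner, and $g(X)=0$ otherwise. Finally, let $F(\beta)=g(V\setminus\beta)$.

### C.1. The Classifier Is Soft-Stable

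**Lemma C.1.** *For any choice of the sets and the tournament, a $\rho$-perturbation changes the prediction at any mask with probability at most $3q\rho$.*

*Proof.* A perturbation $S$ replaces $X$ by $X\setminus S$. If $X$ has a winner $e$, then $e$ remains a winner unless $S$ meets $E_e$. This has probability at most $q\rho$.

Suppose that $X$ has no winner. For each present index $e$, fix a present index $e^+$ that beats it. Let $\pi$ be the probability that $X\setminus S$ has a winner, and let $S'$ be an independent copy of $S$. If $X\setminus S$ and $X\setminus S'$ have winners $e$ and $e'$, then one of the following holds:

1. $e'$ beats $e$, so $S$ meets $E_{e'}$.
2. $e$ beats $e'$, so $S'$ meets $E_e$.
3. $e=e'$, so $S$ meets $E_{(e')^+}$.

In each case, one copy produces a winner, and the other copy meets a set of size $q$ determined by that winner. Each case therefore has probability at most $\pi q\rho$. Hence $\pi^2\le 3\pi q\rho$. □

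It follows that $F$ is $1/(30q)$-soft-stable. Lemma 2.4 then gives $b\le 3q$.

### C.2. Many Features Must Be Withheld

**Lemma C.2.** *The sets can be chosen so that fewer than $8t$ indices are present in any $X$ with $|X|\le qt$.*

*Proof.* Choose the sets independently, each with one uniform element in every row $\{j\}\times[a]$. Since $t\le a$, it suffices to consider $|X|=qt$. By the AM–GM inequality, such an $X$ contains a given $E_e$ with probability at most $(t/a)^q$. The probability of failure is at most

$$(qa)^{qt}\,N^{8t}\,(t/a)^{8qt}=\left(qt^8/a^3\right)^{qt}.$$

This is less than one, because $qt^8\le a^{9/4}\log^8a<a^3$. □

Fix such a choice of sets.

**Lemma C.3.** *The tournament can be chosen so that $g(V)=0$, and every $J\subseteq V$ with $|J|\le q(t-1)$ is contained in some $X$ with $g(X)=1$.*

*Proof.* Orient each pair independently and uniformly. Fix $J$. For each index $e$, let $\Gamma(e)$ be the set of other indices present in $J\cup E_e$. Lemma C.2 gives $|\Gamma(e)|<8t$. So $e$ is a winner of $J\cup E_e$ with probability at least $2^{-8t}\ge a^{-q/4}$.

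The events for two indices $e$ and $e'$ involve a common pair only if $e'\in\Gamma(e)$ and $e\in\Gamma(e')$. This relation has degree less than $8t$. We can therefore greedily select at least $N/(8t)$ indices whose events involve disjoint sets of pairs. These events are independent, so all of them fail with probability at most

$$\exp\!\big(-a^{q/4}/(8t)\big)\le\exp\!\big(-2^{u/4}/u\big),\qquad\text{where } u=q\log a.$$

There are at most $(qa+1)^{qt}=\exp(O(u^2))$ sets $J$. Also, $V$ has a winner with probability at most $N2^{1-N}$. For large $a$, the total probability of failure is less than one. □

*Proof of Theorem 5.1.* Stability and the bound on $b$ were shown in Appendix C.1. Let $J$ be any set of at most $q(t-1)$ features. Lemma C.3 gives $X\supseteq J\cap V$ with $g(X)\ne g(V)$. Then $V\setminus X$ flips the empty mask, avoids $J$, and has size at most $qa\le r$. Therefore

$$w_r(F,\emptyset)>q(t-1)=\Omega(q^2\log r).\qquad\square$$
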